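# A Short Proof of the Null Limit for the Kernel Independence Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel independence test of Gretton et al. rests on a limit theorem: under independence, the rescaled Hilbert-Schmidt independence criterion (HSIC) converges to a weighted sum of $\chi^2$ variables. Existing proofs quote a limit theorem for degenerate U-statistics or for Hilbert space valued sums, or else truncate a spectral expansion and exchange two limits. We give a proof that does none of these. One Gaussian average turns the Laplace transform of the statistic, up to a vanishing error, into the mean of a power of a scalar characteristic function, whose limit is immediate. The proof needs only integrable kernel diagonals. Finally, we show that no nontrivial case is lost by this condition, since without it both the statistic and the $\chi^2$ series diverge.

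## 1 Introduction

HSIC [6] is a widely used measure of dependence. Gretton, Fukumizu, Teo, Song, Schölkopf and Smola [7] made it into a statistical test by finding the large sample distribution of its empirical estimate under independence. This result, [7, Theorem 2], sets the test threshold, and is the theorem we reprove. The original proof is brief because it delegates the work to the theory of degenerate U-statistics [15, Section 5.5.2]. Written out, it requires a Hoeffding decomposition of a fourth order statistic, a spectral truncation, and a correction for repeated indices.

Several other proofs are available. Lyons [11] also uses degenerate V-statistics, in the setting of distance covariance, and Zhang et al. [17] transfer his result to kernels. Rubenstein et al. [14] avoid the Hoeffding decomposition by treating the statistic as a squared norm. The limit can then be read off from a central limit theorem in Hilbert space, as in Diz-Castro et al. [1], although that theorem contains the whole difficulty. The simplest argument we know that does not quote such a result is that of Fernández and Rivera [5, Theorem 1]. It takes a multivariate Gaussian limit for finitely many coordinates, bounds the other coordinates uniformly in the sample size, and justifies exchanging the two limits. Lindeberg's replacement method is a further option (see [10]), at the cost of hybrid sums and Taylor remainder estimates in Hilbert space.

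Our main contribution is a proof in which the limit is taken once, for a sum of real random variables. The idea is to introduce the Gaussian variables of the limiting series at the outset, and to use them as the coefficients of a random projection of the data. The convergence argument is then the single line (10) below. We also show that our moment condition is necessary, and for completeness we include the easier limit under dependence.

Section 2 defines the statistic and traces the ideas we borrow. Section 3 contains the theorems and their proofs. Section 4 gives examples which settle how the constants and assumptions printed in [7] must be read.

## 2 Definitions and description of the statistic

We address the following question.

**Problem 1** *Let $z_j=(x_j,y_j)$, $1\le j\le m$, be i.i.d. copies of $z=(x,y)\sim\mathbf P_{xy}$, and write $Z$ for the sample. What is the large sample distribution of the empirical HSIC when $x$ and $y$ are independent?*

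Let $k$ and $l$ be kernels with measurable feature maps $\phi$ and $\psi$ into real RKHSs $\mathcal F$ and $\mathcal G$, which are separable as in the definition of HSIC [6]. We abbreviate $\phi_j:=\phi(x_j)$ and $k_{ij}:=\langle\phi_i,\phi_j\rangle$, and define $\psi_j$ and $l_{ij}$ likewise. The space $\mathcal F\otimes\mathcal G$ has inner product $\langle a\otimes b,a'\otimes b'\rangle=\langle a,a'\rangle\langle b,b'\rangle$. A bar denotes a sample mean. With Gram matrices $\mathbf K,\mathbf L$ and centring matrix $\mathbf H=\mathbf I-m^{-1}\mathbf 1\mathbf 1^\top$, the test statistic is

$$\mathrm{HSIC}_b(Z):=\frac1{m^2}\operatorname{trace}(\mathbf{KHLH})=\|\widehat C\|^2,\qquad \widehat C:=\frac1m\sum_{j}\phi_j\otimes\psi_j-\bar\phi\otimes\bar\psi. \tag{1}$$

The norm expression follows on writing $\widehat C=m^{-1}\sum_{i,j}\mathbf H_{ij}\,\phi_i\otimes\psi_j$.

The limits in [7] are described through the symmetric function

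$$h_{ijqr}:=\frac1{24}\sum_{(t,u,v,w)}\big(k_{tu}l_{tu}+k_{tu}l_{vw}-2k_{tu}l_{tv}\big), \tag{2}$$

where the sum runs over the orderings of $(i,j,q,r)$. Setting $D_{ij}:=\frac12(\phi_i-\phi_j)\otimes(\psi_i-\psi_j)$, we have

$$h_{ijqr}=\tfrac13\big(\langle D_{ij},D_{qr}\rangle+\langle D_{iq},D_{jr}\rangle+\langle D_{ir},D_{jq}\rangle\big). \tag{3}$$

Indeed, $4\langle D_{tu},D_{vw}\rangle$ expands into sixteen products of a $k$ and an $l$. Four have equal index pairs, four have disjoint pairs, and the eight that share one index carry a minus sign. Averaging over orderings gives (3). In particular $h$, like $\widehat C$, is unchanged when either feature map is shifted by a constant.

Our moment condition is

$$\mathbf E\big[(1+k(x,x))(1+l(y,y))\big]<\infty. \tag{A}$$

It holds for all bounded kernels. For independent $x$ and $y$, it says only that $\mathbf Ek(x,x)$ and $\mathbf El(y,y)$ are finite. Under (A) we may define

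$$a:=\phi(x)-\mathbf E\phi(x),\qquad b:=\psi(y)-\mathbf E\psi(y),\qquad \xi:=a\otimes b,$$

all of which have square integrable norms. We write $a_j,b_j,\xi_j$ for their values at $z_j$. The cross-covariance operator is $C:=\mathbf E\xi$, and the population criterion is $\mathrm{HSIC}:=\|C\|^2$. Put $\kappa^2:=\mathbf E\|a\|^2\,\mathbf E\|b\|^2$. Shift invariance and the Cauchy-Schwarz inequality give

$$\widehat C=\bar\xi-\bar a\otimes\bar b,\qquad \mathbf E\|\bar a\otimes\bar b\|\le\big(\mathbf E\|\bar a\|^2\,\mathbf E\|\bar b\|^2\big)^{1/2}=\frac{\kappa}{m}. \tag{4}$$

The material so far is known. The reduction (4) follows [14], and factorisations like (3) appear in [11]. Our remaining tool, the representation of $e^{-\|v\|^2/2}$ as a Gaussian average, is the classical Hubbard-Stratonovich transformation [9]. It is used to prove tightness of measures on Hilbert space [13, Chapter VI], and related randomisations occur in work on rates of Gaussian approximation (see e.g. [12]) and in Brownian covariance [16]. Closest in mechanism is the argument of Hsu, Kakade and Zhang [8]. They exchange a Gaussian average with the expectation over the data, to bound the moment generating function of a quadratic form. We use the same exchange to identify a limit. To our knowledge, the null distribution of HSIC has not previously been derived in this way.

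## 3 Proof description

Write $\mathcal H_0$ for the hypothesis that $x$ and $y$ are independent, and $\mathcal H_1$ for its negation. A subscript on $\mathbf E$ lists the variables being integrated. Besides basic integration theory and the spectral theorem for compact operators, the proof of the null limit uses three textbook facts about *real* random variables.

- **(F1)** A series of independent centred variables with summable variances converges almost surely [2, Section 2.5].
- **(F2)** If $W$ has mean zero and variance $\sigma^2<\infty$, then $\mathbf Ee^{\mathrm iuW}=1-\sigma^2u^2/2+o(u^2)$ as $u\to0$ [2, Section 3.3]. Hence $(\mathbf Ee^{\mathrm itW/\sqrt m})^m\to e^{-t^2\sigma^2/2}$.
- **(F3)** If $V_m,V$ take values in $[0,\infty)$ and $\mathbf Ee^{-uV_m}\to\mathbf Ee^{-uV}$ for every $u>0$, then $V_m\xrightarrow{D}V$ [4, Section XIII.1].

The section has two parts. We first obtain the limits under (A), and then show that (A) costs no generality.

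**Limit distributions of the statistic** Theorems 1 and 2 are numbered as in [7], with three misprints corrected.[^1] The first is the usual delta method (compare [1]), and is not needed for the second.

**Theorem 1** *Assume (A). Under $\mathcal H_1$,*

$$\sqrt m\,\big(\mathrm{HSIC}_b(Z)-\mathrm{HSIC}\big)\xrightarrow{D}\mathcal N(0,\sigma_u^2),\qquad \sigma_u^2=16\big(\mathbf E_1(\mathbf E_{2,3,4}h_{1234})^2-\mathrm{HSIC}^2\big). \tag{5}$$

**Proof** By (4), $\mathbf E\|\widehat C-C\|=O(m^{-1/2})$, and

$$\|\widehat C\|^2-\|C\|^2=2\langle C,\widehat C-C\rangle+\|\widehat C-C\|^2=2\langle C,\bar\xi-C\rangle+O_P(m^{-1}).$$

The scalar central limit theorem gives a Gaussian limit with variance $4\operatorname{var}\langle C,\xi\rangle$. Since $\mathbf E_2D_{12}=\frac12(\xi_1+C)$ and $\mathbf ED_{34}=C$, equation (3) yields $\mathbf E_{2,3,4}h_{1234}=\frac12\langle\xi_1+C,C\rangle$. This has mean $\mathrm{HSIC}$ and variance $\frac14\operatorname{var}\langle C,\xi\rangle$, which proves (5). ∎

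We now come to the main theorem.

**Theorem 2** *Assume (A). Under $\mathcal H_0$, the function $h$ is degenerate, in that $\mathbf E_{2,3,4}h_{1234}=0$, and*

$$m\,\mathrm{HSIC}_b(Z)\xrightarrow{D}Q:=\sum_s\lambda_sg_s^2. \tag{6}$$

*Here the $g_s$ are i.i.d. $\mathcal N(0,1)$, and the weights $\lambda_s\ge0$ sum to $\kappa^2$. The nonzero weights are the nonzero eigenvalues, with multiplicity, of the operator on $L^2(\mathbf P_{xy})$ given by*

$$(Tf)(z_1):=6\,\mathbf E_{2,3,4}\big[h_{1234}f(z_2)\big]. \tag{7}$$

**Proof** *The weights.* By shift invariance, we may evaluate (2) with the centred kernels $\langle a_t,a_u\rangle$ and $\langle b_t,b_u\rangle$, which have mean zero in each argument. The $x$'s are independent of the $y$'s, so a product in $h_{1234}$ survives $\mathbf E_{3,4}$ only if both factors have index pair $\{1,2\}$. This happens only for the first term of (2), in 4 of the 24 orderings. Thus

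$$6\,\mathbf E_{3,4}h_{1234}=\langle a_1,a_2\rangle\langle b_1,b_2\rangle=\langle\xi_1,\xi_2\rangle. \tag{8}$$

Degeneracy follows, since $\mathbf E\xi=0$.

The covariance operator of $\xi$ is positive with finite trace $\mathbf E\|\xi\|^2=\kappa^2$, so it has an orthonormal eigenbasis $(e_s)$ with eigenvalues $\lambda_s$ summing to $\kappa^2$. The coordinates $f_s(z):=\langle\xi,e_s\rangle$ are centred and orthogonal in $L^2(\mathbf P_{xy})$, with $\mathbf Ef_s^2=\lambda_s$. By (8) and Parseval's identity, $Tf=\langle\xi,\mathbf E[\xi f]\rangle=\sum_sf_s\,\mathbf E[f_sf]$. The nonzero eigenvalues of $T$ are therefore the nonzero $\lambda_s$.

*The limit.* Take $g=(g_s)$ independent of the data, and define the jointly measurable random projection

$$G(v):=\sum_sg_s\langle v,e_s\rangle,$$

with the value zero where the series diverges. For fixed $v$, the series converges almost surely by (F1), and its sum is $\mathcal N(0,\|v\|^2)$. Hence

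$$e^{-t^2\|v\|^2/2}=\mathbf E_g\,e^{\mathrm itG(v)}. \tag{9}$$

Now fix $g$ instead. By Fubini's theorem, for almost every $g$ we have $Q<\infty$, and the series $G(\xi)=\sum_sg_sf_s(z)$ converges for almost every $z$. Its terms are orthogonal with squared norms summing to $Q$, so it also converges in $L^2(\mathbf P_{xy})$. Given $g$, the real variables $G(\xi_j)$ are thus i.i.d. with mean zero and variance exactly $Q$, and their average is $G(\bar\xi)$. For every $t>0$, therefore,

$$\boxed{\;\mathbf E\,e^{-t^2m\|\bar\xi\|^2/2}=\mathbf E_g\mathbf E_Z\,e^{\mathrm it\sum_jG(\xi_j)/\sqrt m}=\mathbf E_g\Big[\big(\mathbf E_z\,e^{\mathrm itG(\xi)/\sqrt m}\big)^m\Big]\longrightarrow\mathbf E_g\,e^{-t^2Q/2}.\;} \tag{10}$$

The first equality is (9) with Fubini's theorem, and the second is independence. The limit is (F2) with dominated convergence, the integrand having modulus at most one.

Finally, $u\mapsto e^{-t^2u^2/2}$ is $t$-Lipschitz. By (4), replacing $\bar\xi$ with $\widehat C$ changes the left side of (10) by at most $t\kappa/\sqrt m$. Now (F3) gives (6). ∎

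This completes the proof of the main theorem. In comparison with [5], line (10) replaces the multivariate central limit theorem, the continuous mapping step, the tail estimates for the statistic and for its limit, and the theorem on exchanging limits. No estimate uniform over the coordinates is needed, because a characteristic function is bounded by one.

**Scope of the moment condition** Theorem 2 of [7] states no moment condition of its own, while its Theorem 1 assumes $\mathbf Eh^2<\infty$. We now check that nothing is lost by using (A). If $\phi(x)$ or $\psi(y)$ is almost surely constant, then $\mathrm{HSIC}_b$ and $h$ vanish and both limits are trivially zero. We exclude this case from here on.

For a V-statistic, moment assumptions normally include repeated indices. Read in this way, $\mathbf Eh^2<\infty$ implies (A). In fact it suffices that

$$h_{1122}=\tfrac16\|\phi_1-\phi_2\|^2\|\psi_1-\psi_2\|^2$$

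be integrable. By Fubini's theorem, we can then choose two values $z',z''$ of $z_2$, with $\psi(y')\ne\psi(y'')$, at which this function is integrable in $z_1$. For some $c>0$ and all $v\in\mathcal G$,

$$\|v-\psi(y')\|^2+\|v-\psi(y'')\|^2\ge c\,(1+\|v\|^2).$$

Once $\|\phi(x)\|$ exceeds some $R$, the distances from $\phi(x)$ to $\phi(x')$ and to $\phi(x'')$ are both at least $\|\phi(x)\|/2$. Adding the two integrals shows that $k(x,x)(1+l(y,y))$ is integrable on $\{\|\phi(x)\|>R\}$. Hence $\mathbf Ek(x,x)<\infty$, and by symmetry $\mathbf El(y,y)<\infty$. The latter bound controls the region $\{\|\phi(x)\|\le R\}$, and (A) follows.

If $\mathbf Eh^2<\infty$ is assumed only for distinct indices, Theorem 1 can fail (see Section 4). The null limit remains true, but in every additional case both sides of (6) are infinite.

**Theorem 3** *Under $\mathcal H_0$, suppose that neither feature is almost surely constant and that (A) fails. Then $m\,\mathrm{HSIC}_b(Z)\to\infty$ in probability. If moreover $\mathbf E|k_{12}|$, $\mathbf E|l_{12}|$ and $\mathbf Eh_{1234}^2$ are finite, then $h$ is degenerate, $T$ is a positive Hilbert-Schmidt operator, and its eigenvalues satisfy $\sum_s\lambda_sg_s^2=\infty$ almost surely.*

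**Proof** We combine (9) with a symmetrisation of the kind used for concentration functions [3]. Define $G$ using any orthonormal basis, and put $D:=D_{12}$. Then

$$\mathbf E\|D\|^2=\tfrac14\,\mathbf E\|\phi_1-\phi_2\|^2\,\mathbf E\|\psi_1-\psi_2\|^2=\infty,$$

since one factor is infinite and neither is zero.

Let $n=\lfloor m/2\rfloor$. Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$, and swap $x_{2j-1}$ with $x_{2j}$ whenever $\varepsilon_j=-1$. This preserves the distribution of $Z$, and turns $m\widehat C$ into $m\widehat C+\sum_{j\le n}(\varepsilon_j-1)D_{2j-1,2j}$. Applying (9), averaging over the signs, and taking absolute values gives

$$\mathbf Ee^{-m\mathrm{HSIC}_b/2}\le\mathbf E_g\Big[\big(\mathbf E_{1,2}|\cos(G(D)/\sqrt m)|\big)^n\Big].$$

We have $u^n\le e^{-n(1-u)}$ on $[0,1]$, and $n(1-|\cos(w/\sqrt m)|)\to w^2/4$ for real $w$. Fatou's lemma for $\mathbf E_{1,2}$, followed by its reverse form for $\mathbf E_g$, yields

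$$\limsup_m\mathbf Ee^{-m\mathrm{HSIC}_b/2}\le\mathbf E_g\exp\big(-\tfrac14\mathbf E_{1,2}G(D)^2\big). \tag{11}$$

For large $R$, let $\tau:=\mathbf E[\|D\|^2\mathbb 1\{\|D\|\le R\}]>0$. Let $\nu$ be the probability measure with density $\tau^{-1}\|D\|^2\mathbb 1\{\|D\|\le R\}$ relative to the law of $D$. Then $\mathbf E_{1,2}G(D)^2\ge\tau\,\mathbf E_\nu G(D/\|D\|)^2$. By Jensen's inequality, the right side of (11) is at most

$$\mathbf E_\nu\mathbf E_g\exp\big(-\tfrac\tau4G(D/\|D\|)^2\big)=(1+\tau/2)^{-1/2}.$$

Since $\tau\to\infty$ as $R\to\infty$, the first claim follows.

For the second claim, put $\mu_R:=\mathbf E[\phi(x)\mathbb 1\{\|\phi(x)\|\le R\}]$. For $R'>R$ we have $\|\mu_{R'}-\mu_R\|^2\le\mathbf E[|k_{12}|\mathbb 1\{\|\phi_1\|>R\}]$, so $\mu_R$ has a limit $\mu$. Define $a:=\phi(x)-\mu$, define $b$ likewise, and set $\xi:=a\otimes b$. Dominated convergence gives $\langle\phi_1,\mu\rangle=\mathbf E_2k_{12}$ almost surely, and $\|\mu\|^2=\mathbf Ek_{12}$. The centred kernels are thus integrable, with mean zero in each argument, so (8) and degeneracy hold as before.

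By (8) and Jensen's inequality, $T$ has a square integrable kernel. Apply the eigenvalue computation of Theorem 2 to the second moment operator of $\xi\mathbb 1\{\|\xi\|\le R\}$. It shows that the compression of $T$ to functions supported on $\{\|\xi\|\le R\}$ is positive, with trace $\mathbf E[\|\xi\|^2\mathbb 1\{\|\xi\|\le R\}]$. Letting $R\to\infty$, we find that $T$ is positive and that $\sum_s\lambda_s\ge\mathbf E\|a\|^2\,\mathbf E\|b\|^2=\infty$. Hence $\mathbf E\exp(-\frac12\sum_s\lambda_sg_s^2)=\prod_s(1+\lambda_s)^{-1/2}=0$. ∎

## 4 Examples

We consider two settings in which the statistic can be analysed by hand. The first checks our constants against those printed in [7], and the second concerns the moment assumption.

**Binary variables** Let $x$ and $y$ be independent and uniform on $\{-1,1\}$, with linear kernels. Then

$$m\,\mathrm{HSIC}_b(Z)=\Big(m^{-1/2}\sum_jx_jy_j-\sqrt m\,\bar x\bar y\Big)^2\xrightarrow{D}\chi^2_1.$$

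By (8), $T$ has kernel $x_1y_1x_2y_2$, whose only nonzero eigenvalue is $1$. Omitting the factor 6 from (7) would give the incorrect limit $\chi_1^2/6$. Our normalisation agrees with [17, Theorem 1], and with the mean given in [7, Theorem 3].

Next let $x=y$ be uniform on $\{-c,c\}$, again with linear kernels. Here $\mathbf E_{2,3,4}h_{1234}=\mathrm{HSIC}=c^4$. Without the square on $\mathrm{HSIC}$, the variance in (5) would be $16(c^8-c^4)$, which is negative for $0<c<1$.

**A kernel with a heavy diagonal** Let $x=y$ take each positive integer value $n$ with probability proportional to $n^{-6/5}$, and let $k(n,n')=l(n,n')=n^{1/4}\mathbb 1\{n=n'\}$. Then $\mathbf Ek_{12}^4$ is proportional to $\sum_nn^{-7/5}<\infty$. Thus $\mathbf Eh_{1234}^2$ is finite, as are the expectations defining HSIC in [7, Eq. 2].

Let $N$ be the largest observation and $\hat p$ its empirical frequency. With probability tending to one, $N>m^{9/2}$ and $\hat p<1$. The corresponding diagonal entry of $\widehat C$ is then $N^{1/4}\hat p(1-\hat p)\ge m^{1/8}/2$, so $\mathrm{HSIC}_b(Z)\to\infty$ in probability. A moment assumption on distinct indices alone is therefore not enough for Theorem 1.

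## 5 Conclusion

We have derived the null distribution of HSIC from one Gaussian average and the second order expansion of a scalar characteristic function. The proof also explains the form of the answer: the series $\sum_s\lambda_sg_s^2$ is the conditional variance of a Gaussian projection of a single centred feature $\xi$. The moment condition used is necessary, apart from the trivial case of a constant feature.

The saving comes from studying only the norm of the empirical cross-covariance operator, which is all the test requires. The methods of [1, 5] also give weak convergence of the operator itself, and [1] allows dependent observations. We make no such claims here.

## Footnotes

[^1]: In [7], the square on $\mathrm{HSIC}$ in (5) and the factor $6=\binom42$ in (7) are missing; Section 4 shows that both are required. Degeneracy is written there as $\mathbf E_ih_{ijqr}=0$. The intended expectation is over three arguments, since if integrating out one argument gave zero, the operator (7) would vanish.

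## References

[1] D. Diz-Castro, M. Febrero-Bande, and W. González-Manteiga. Kernel-based independence and mean independence tests for weakly dependent data. arXiv:2604.28104, 2026.

[2] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, fifth edition, 2019.

[3] C. G. Esseen. On the Kolmogorov-Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 5:210–216, 1966.

[4] W. Feller. *An Introduction to Probability Theory and Its Applications, Volume II*. Wiley, second edition, 1971.

[5] T. Fernández and N. Rivera. A general framework for the analysis of kernel-based tests. arXiv:2209.00124, 2022.

[6] A. Gretton, O. Bousquet, A. J. Smola, and B. Schölkopf. Measuring statistical dependence with Hilbert-Schmidt norms. In *ALT*, pages 63–77, 2005.

[7] A. Gretton, K. Fukumizu, C. H. Teo, L. Song, B. Schölkopf, and A. J. Smola. A kernel statistical test of independence. In *NIPS 20*, 2008.

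[8] D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17(52):1–6, 2012.

[9] J. Hubbard. Calculation of partition functions. *Phys. Rev. Lett.*, 3:77–78, 1959.

[10] J. Kuelbs and T. Kurtz. Berry-Esseen estimates in Hilbert space and an application to the law of the iterated logarithm. *Ann. Probab.*, 2(3):387–407, 1974.

[11] R. Lyons. Distance covariance in metric spaces. *Ann. Probab.*, 41(5):3284–3305, 2013.

[12] S. V. Nagaev and V. I. Chebotarev. On the accuracy of Gaussian approximation in Hilbert space. *Siberian Adv. Math.*, 15(1):11–73, 2005.

[13] K. R. Parthasarathy. *Probability Measures on Metric Spaces*. Academic Press, 1967.

[14] P. K. Rubenstein, K. P. Chwialkowski, and A. Gretton. A kernel test for three-variable interactions with random processes. arXiv:1603.00929, 2016.

[15] R. Serfling. *Approximation Theorems of Mathematical Statistics*. Wiley, 1980.

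[16] G. J. Székely and M. L. Rizzo. Brownian distance covariance. *Ann. Appl. Stat.*, 3(4):1236–1265, 2009.

[17] Q. Zhang, S. Filippi, A. Gretton, and D. Sejdinovic. Large-scale kernel methods for independence testing. arXiv:1606.07892, 2016.
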